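# Learning the Radial Kernel: The Cost of Using Only Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when the search for an optimal radial kernel on $\mathbb R^d$ is confined, as is customary, to mixtures of Gaussians. We show that, for minimal norm interpolation of $m$ examples, the worst-case ratio of the two optimal values has order $1+\sqrt d\,(m^{2/(d+1)}-1)$, with constants independent of both $m$ and $d$. In high dimension the ratio tends to one if and only if $\log^2m=o(d)$, and we determine its exact asymptotics throughout the range $1\ll\log m\ll d$. The upper bounds apply to regularization with any nonnegative loss.

## 1. Introduction

Let $\mathbf x=\{x_1,\dots,x_m\}\subset\mathbb R^d$ be distinct inputs, $y\in\mathbb R^m$ a vector of outputs, and $K$ a kernel with reproducing kernel Hilbert space $\mathcal H_K$. We write $I_{\mathbf x}(f)$ for the vector of values of $f$ on $\mathbf x$. Micchelli and Pontil (2005) proposed to select $K$ from a convex set $\mathcal K$ by minimizing

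$$Q_\mu(K):=\inf\{Q(I_{\mathbf x}(f))+\mu\|f\|_K^2:f\in\mathcal H_K\},\tag{1}$$

where $Q\ge0$ measures empirical error and $\mu>0$. They reduced the case of the square loss to the minimization of

$$\rho(K):=\inf\{\|f\|_K^2:f\in\mathcal H_K,\ I_{\mathbf x}(f)=y\}.\tag{2}$$

We denote the infima over $K\in\mathcal K$ by $Q_\mu(\mathcal K)$ and $\rho(\mathcal K)$.

Their analysis culminates in the construction of the *best radial kernel*. It is the minimizer over the set $\mathcal G$ of Gaussian mixtures

$$\int_{[0,\infty]}N(\omega)\,dp(\omega),\qquad N(\omega)(x,x'):=e^{-\omega\|x-x'\|^2},$$

where $p$ is a probability measure and $N(\infty)=\Delta$ is the delta kernel, equal to one on the diagonal and zero elsewhere. The choice of $\mathcal G$ rests on a theorem of Schoenberg (1938): a continuous normalized radial function which is positive definite in *every* dimension is a Gaussian mixture.

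The data, however, lie in one particular dimension. Schoenberg also showed that the continuous radial kernels on $\mathbb R^d$ with unit diagonal are the mixtures of

$$B(r)(x,x'):=\Omega_d(r\|x-x'\|),\qquad \Omega_d(s):=\int e^{is\theta_1}\,d\sigma(\theta),$$

where $r\ge0$ and $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb R^d$. We set $B(\infty):=\Delta$ and let $\mathcal R_d$ be the set of mixtures over $r\in[0,\infty]$. This set contains $\mathcal G$, as well as compactly supported kernels (Wendland, 1995) and oscillatory kernels (Fornberg, Larsson and Wright, 2006). How far can the best Gaussian mixture be from the best kernel in $\mathcal R_d$?

In this paper we answer this question by determining

$$\Lambda(m,d):=\sup\frac{\rho(\mathcal G)}{\rho(\mathcal R_d)},\tag{3}$$

where the supremum is over all sets of at most $m$ distinct inputs in $\mathbb R^d$ and all $y\ne0$. The quantitative form of Schoenberg's theorem due to Diaconis and Freedman (1987) gives $\Lambda\le1+O(m/d)$, which justifies Gaussians when the dimension is much larger than the sample size. We shall see that the correct comparison is between $d$ and $\log^2m$.

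In Section 2 we prove that $\Lambda(m,d)$ has order $1+\sqrt d\,(m^{2/(d+1)}-1)$ for all $m$ and $d$. In Section 3 we find the exact constants in high dimension. Namely, $\Lambda-1\sim2\pi^{-2}(\log m)^2/d$ when $1\ll\log m\ll\sqrt d$, and $\Lambda\sim2\pi^{-3/2}(\log m)/\sqrt d$ when $\sqrt d\ll\log m\ll d$. The transition is described by an extremal problem for entire functions. In Section 4 we discuss earlier work and other loss functions. Classical tools are collected in the appendix.

## 2. Comparison of the Two Classes of Kernels

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. Throughout,

$$L:=\log m,\qquad T:=m^{2/(d+1)},\qquad\delta_{ij}:=\|x_i-x_j\|,$$

and $K_{\mathbf x}$ is the matrix of $K$ on $\mathbf x$.

Our upper bounds hold for a larger quantity than (3). Let $\Lambda^*(m,d)$ be the least $\lambda$ with the following property: for every set $\mathbf x$ of at most $m$ inputs and every $K\in\mathcal R_d$ there is a $G\in\mathcal G$ such that $K_{\mathbf x}\preceq\lambda G_{\mathbf x}$, that is, $\lambda G_{\mathbf x}-K_{\mathbf x}$ is positive semi-definite. The formula

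$$\rho(K)=\sup_c\{2(c,y)-(c,K_{\mathbf x}c)\}\tag{4}$$

shows that in this case $\rho(G)\le\lambda\rho(K)$ for all $y$. Hence $1\le\Lambda\le\Lambda^*$. Both quantities are non-decreasing in $m$.

We first reduce the problem to one about functions of a single variable. To an input set and a nonzero positive semi-definite matrix $A$ we associate the nonnegative functions

$$u(r):=\operatorname{tr}(AB_{\mathbf x}(r))=\sum_{i,j}A_{ij}\Omega_d(r\delta_{ij}),\qquad U(t):=u(e^{t/2}).$$

Let $Y:=\log(\chi_d^2/d)$, where $\chi_d$ is the norm of a standard normal vector in $\mathbb R^d$. Then $\mathbb E\,B(e^{(t+Y)/2})=N(e^t/(2d))$, and consequently

$$V:=\max_{G\in\mathcal G}\operatorname{tr}(AG_{\mathbf x})=\sup_t\mathbb E\,U(t+Y),\qquad M:=\sup_{K\in\mathcal R_d}\operatorname{tr}(AK_{\mathbf x})=\sup_tU(t).$$

Dilating the inputs translates $U$ and changes neither $M$ nor $V$. Since $\Delta\in\mathcal G$ and $|A_{ij}|^2\le A_{ii}A_{jj}$, we have

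$$M\le\sum_{i,j}|A_{ij}|\le m\operatorname{tr}A\le mV\le mM.\tag{5}$$

**Lemma 1** *The number $\Lambda^*(m,d)$ is the supremum of $M/V$ over all sets of at most $m$ inputs and all $A$. Moreover, $\Lambda(m,d)\ge M/V$ whenever $A$ has rank one.*

PROOF. If $K_{\mathbf x}\preceq\lambda G_{\mathbf x}$ then $\operatorname{tr}(AK_{\mathbf x})\le\lambda V$. Conversely, suppose that $M\le\lambda V$ for all $A$, and let $K\in\mathcal R_d$. The matrices $G_{\mathbf x}$, $G\in\mathcal G$, form a compact convex set, as do the positive semi-definite matrices $A$ of trace one. By the minimax theorem,

$$\max_G\min_A\operatorname{tr}\big(A(\lambda G_{\mathbf x}-K_{\mathbf x})\big)=\min_A\big(\lambda V-\operatorname{tr}(AK_{\mathbf x})\big)\ge0,$$

which proves the first claim.

Now let $A=cc^\top$, take $K\in\mathcal R_d$ with $(c,K_{\mathbf x}c)>0$, and put $y:=K_{\mathbf x}c$. By (4), $\rho(K)=(c,y)$ and $\rho(\mathcal G)\ge(c,y)^2/V$. Thus $\Lambda\ge(c,K_{\mathbf x}c)/V$. □

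So we must find how much of a peak of $U$ can be removed by averaging over $Y$. The density of $Y$ is

$$p_d(t)=\kappa_d\exp\Big(-\frac d2(e^t-1-t)\Big),\qquad\kappa_d:=\frac{(d/(2e))^{d/2}}{\Gamma(d/2)}.\tag{6}$$

By Stirling's formula, $\kappa_d\asymp\sqrt d$, and $\kappa_d\sim\sqrt{d/(4\pi)}$ as $d\to\infty$. We have $p_d\le\kappa_d$ everywhere and $p_d(t)\ge e^{-1/2}\kappa_d$ for $|t|\le d^{-1/2}$. Therefore every interval $I$ satisfies

$$\int_IU(t)\,dt\lesssim(|I|+d^{-1/2})\,V.\tag{7}$$

We also need three estimates for $\Omega_d$, whose proof is in the appendix.

**Lemma 2** *For every $d\ge1$:*

*(a) $|\Omega_d(s)|\le(d/s)^{(d-1)/2}$ for $s\ge d$;*

*(b) $|\Omega_d(s)|\le2e^{-b^2d/6}$ for $0<b\le1/4$ and $s\ge bd$;*

*(c) $|\Omega_d(z)|\le1$ if $z^2=se^{i\alpha}$ with $|\alpha|<\pi/2$ and $0\le s\le(d^2/8)\cos\alpha$.*

Our first upper bound treats near and distant pairs of inputs separately. This idea comes from the proof of the restriction theorem by Tomas (1975).

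**Proposition 3** *For all $m$ and $d$ we have $\Lambda^*(m,d)\lesssim\sqrt d\,T$.*

PROOF. By Lemma 1 and dilation it suffices to show that $u(1)\lesssim\sqrt d\,TV$. Let $R:=2dT$ and

$$\phi(s):=\frac{\sin3s}{\pi s}\cdot\frac{\sin s}{s}\cdot\Big(\frac{\sin(s/d)}{s/d}\Big)^d,\qquad\text{so that}\quad|\phi(s)|\lesssim\frac{\min\{1,(d/|s|)^d\}}{1+s^2}.$$

The Fourier transform of $\phi$ is the convolution of the indicator of $[-3,3]$ with a probability density supported in $[-2,2]$. It therefore equals one on $[-1,1]$. By the definition of $\Omega_d$,

$$\Omega_d(\delta)=\int_{\mathbb R}\phi(s)\,\Omega_d\big((1+s/R)\delta\big)\,ds,\qquad0\le\delta\le R.$$

We claim that, for all $\delta\ge0$,

$$\Big|\Omega_d(\delta)-\int_{|s|\le R/2}\phi(s)\,\Omega_d\big((1+s/R)\delta\big)\,ds\Big|\lesssim T^{-(d-1)/2}.$$

For $\delta\le R$ the left side is at most $\int_{|s|>dT}|\phi|\lesssim T^{-d}$. For $\delta>R$ every argument of $\Omega_d$ is at least $dT$, and Lemma 2(a) applies. Summing against $A_{ij}$ and using (5), we get

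$$u(1)\lesssim\int_{|s|\le R/2}\frac{u(1+s/R)}{1+s^2}\,ds+mT^{-(d-1)/2}V.$$

The last term equals $TV$. By (7) and the substitution $e^{t/2}=1+s/R$, the integral of $u(1+s/R)$ over any subinterval of $[-R/2,R/2]$ of length at most one is $\lesssim(1+R/\sqrt d)V\lesssim\sqrt d\,TV$. Summing over such subintervals completes the proof. □

When $\log m$ is small compared with $d$, we use analyticity instead.

**Lemma 4** *Let $0<\alpha<\pi/2$ and $\ell\ge2$, and set $\gamma:=(\ell^2-\alpha^2)^{-1}$ and $\beta:=\alpha^{-1}+\gamma\alpha$. There is an $a>0$, depending only on $\alpha$ and $\ell$, with the following property. If $L\le ad$, then for every $t_0\in\mathbb R$ there is an entire function $W$ such that*

$$|U(t_0+t)-W(t)|\le2Me^{-ad},\qquad-\ell\le t\le\ell,\tag{8}$$

$$|W(z)|\le3M\exp\big(L\beta|\operatorname{Im}z|+L\gamma|z|^2\big),\qquad|\operatorname{Re}z|\le\ell,\ |\operatorname{Im}z|\le\alpha.\tag{9}$$

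PROOF. After a dilation, $t_0=0$. We set $b:=e^{-\ell}\sqrt{(\cos\alpha)/8}$, $a:=b^2/12$ and

$$W(z):=\sum_{\delta_{ij}\le e^{\ell/2}bd}A_{ij}\,\Omega_d(e^{z/2}\delta_{ij}).$$

For $z\in[-\ell,\ell]$, the omitted terms have arguments at least $bd$. By Lemma 2(b) and (5) they contribute at most $2mMe^{-2ad}$, which gives (8). In particular, $|W|\le3M$ on $[-\ell,\ell]$. By Lemma 2(c) and (5), $|W|\le e^LM$ on the whole rectangle in (9).

Consider $W(z)\exp(L(i\beta z-\gamma z^2))$ on the upper half of this rectangle. The exponential has modulus at most one on the bottom side. By the choice of $\beta$ and $\gamma$, it has modulus at most $e^{-L}$ on the other three sides. The maximum principle bounds the product by $3M$, which gives (9) on the upper half. The lower half follows from $W(\bar z)=\overline{W(z)}$. □

We turn to lower bounds. We shall first construct continuous examples and then discretize them. For $f\in L^1(\mathbb R^d)$ let $\hat f(\xi):=\int f(x)e^{-i(\xi,x)}dx$ and

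$$u_f(r):=\int|\hat f(r\theta)|^2d\sigma(\theta)=\iint B(r)(x,x')f(x)\overline{f(x')}\,dx\,dx'.$$

As before, we set $U_f(t):=u_f(e^{t/2})$ and $V_f:=\sup_t\mathbb E\,U_f(t+Y)$.

The next lemma combines Maurey's sampling argument (Pisier, 1981) with a bound of Ying and Campbell (2010) for Gaussian kernels. We include a short proof of that bound.

**Lemma 5** *There is an absolute constant $C_0$ with the following property. Let $f\in L^1(\mathbb R^d)$ be real and nonzero, let $r\ge0$, and put $\epsilon:=C_0\|f\|_1/\sqrt m$. Then there are $m$ distinct inputs and a matrix $A$ of rank one such that*

$$\Big|\sqrt{u(r)}-\sqrt{u_f(r)}\Big|\le\epsilon,\qquad\sup_t\Big|\sqrt{\mathbb E\,U(t+Y)}-\sqrt{\mathbb E\,U_f(t+Y)}\Big|\le\epsilon.$$

*In particular,*

$$\sqrt{\Lambda(m,d)}\ge\frac{\sqrt{u_f(r)}-\epsilon}{\sqrt{V_f}+\epsilon}.\tag{10}$$

PROOF. We may assume that $\|f\|_1=1$. Draw $x_1,\dots,x_m$ independently with density $|f|$, and let $\tau$ be the measure with mass $c_j:=\operatorname{sgn}f(x_j)/m$ at $x_j$. For a signed measure $\zeta$ write

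$$|\zeta|_K:=\Big(\iint K\,d\zeta\,d\zeta\Big)^{1/2}=\sup_{\|h\|_K\le1}\int h\,d\zeta.$$

Let $K$ range over $B(r)$ and all $N(\omega)$, $0<\omega<\infty$. Symmetrization with a vector $\varepsilon$ of independent random signs gives

$$\mathbb E\sup_K|\tau-f|_K\le\frac2m\Big(\mathbb E\sup_K(\varepsilon,K_{\mathbf x}\varepsilon)\Big)^{1/2}.$$

Fix $\mathbf x$. The form $(\varepsilon,B_{\mathbf x}(r)\varepsilon)$ has mean $m$. To treat the Gaussians, order the $n=m(m-1)/2$ pairs $i<j$ by increasing distance, and let $S_k$ be the sum of the first $k$ products $\varepsilon_i\varepsilon_j$. Summation by parts gives $(\varepsilon,N_{\mathbf x}(\omega)\varepsilon)\le m+2\max_k|S_k|$ for all $\omega$. Bonami's inequality gives $\mathbb E(S_k-S_l)^4\le81(k-l)^2$. Each $S_k$ is a sum of dyadic blocks, at most one of each length, so

$$\mathbb E\max_k|S_k|\le\sum_{1\le2^j\le n}\big(n2^{-j}\cdot81\cdot4^j\big)^{1/4}\lesssim\sqrt n\le m.$$

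Hence some realization with distinct inputs has $\sup_K|\tau-f|_K\le C_0/\sqrt m$. We take $A=cc^\top$ and apply the triangle inequality. Inequality (10) then follows from Lemma 1. □

Our first example is radial. Let $\mathcal E_0$ be the set of real-valued functions $q(t)=\int g(\eta)e^{i\eta t}d\eta$, where $g$ is smooth with compact support in $(-1/\pi,1/\pi)$.

**Lemma 6** *For every $q\in\mathcal E_0$ there are $C_q,a_q>0$ such that, for all $d\ge1$ and $m\ge3$, some real $f\in L^1(\mathbb R^d)$ satisfies*

$$\hat f(\xi)=q(L\log\|\xi\|^2)\quad(\xi\ne0),\qquad\|f\|_1\le C_q\,m^{1/2-a_q}.$$

PROOF. Let $g$ be supported in $[-b,b]$, where $b<1/\pi$, and put

$$k(\eta):=\frac{g(\eta)}{\Gamma(-iL\eta)},\qquad h(v):=\int k(\eta)e^{-iL\eta v}d\eta.$$

By Stirling's formula, $|1/\Gamma(z)|\lesssim(1+|z|)^{3/2}e^{\pi|\operatorname{Im}z|/2}$ for $|\operatorname{Re}z|\le1$. Cauchy's estimate gives the same bound for the derivative of $1/\Gamma$ on the imaginary axis. Hence

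$$\|h\|_1\lesssim L^{-1}(\|k\|_2+\|k'\|_2)\le C_q'L^{3/2}m^{\pi b/2}\le C_q\,m^{1/2-a_q}$$

for suitable constants depending only on $q$.

For $s>0$ and $0<\epsilon\le1$, Fubini's theorem gives

$$\int h(v)e^{\epsilon v}\exp(-e^vs)\,dv=\int g(\eta)\frac{\Gamma(\epsilon-iL\eta)}{\Gamma(-iL\eta)}s^{-\epsilon+iL\eta}\,d\eta.$$

By the identity $\Gamma(z)=\Gamma(1+z)/z$, the quotient is bounded on the support of $g$, uniformly in $\epsilon$. It tends to one as $\epsilon\to0$ for $\eta\ne0$. By dominated convergence,

$$\int h(v)\exp(-e^vs)\,dv=q(L\log s).$$

Since $q$ is real we may replace $h$ by its real part. Each function $\exp(-e^v\|\xi\|^2)$ is the Fourier transform of a probability density. We let $f$ be the integral of these densities against $h(v)\,dv$, so that $\|f\|_1\le\|h\|_1$. □

For this $f$, the number $\epsilon$ in Lemma 5 is $O(m^{-a_q})$, uniformly in $d$, and

$$U_f(t)=q(Lt)^2,\qquad u_f(1)=q(0)^2,\qquad V_f=\sup_t\mathbb E\,q(t+LY)^2\le\frac{\kappa_d}L\|q\|_2^2.\tag{11}$$

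Our second example concentrates $\hat f$ near a spherical cap, like Knapp's example in restriction theory (see Strichartz, 1977). We let it follow the curvature of the sphere in order to obtain the correct dependence on $d$.

**Proposition 7** *There is an absolute constant $T_0$ such that $\Lambda(m,d)\gtrsim\sqrt d\,T$ whenever $T\ge T_0$.*

PROOF. Let $P:=e^{-10}T$, which we may assume is at least $14$, and let $R:=dP$. Let $e_1$ be the first coordinate vector and define

$$b(r):=\int e^{-2R\|r\theta-e_1\|^2}d\sigma(\theta)\le e^{-2R(r-1)^2}.$$

Let $r_0$ maximize $b$ on $[0,\infty)$. A cap of Euclidean radius $s\le1$ has measure at least $\frac12(s/2)^{d-1}$ (Ball, 1997, Lemma 2.3). Taking $s=P^{-1/2}$ gives $b(r_0)\ge b(1)\ge e^{-2d}2^{-d}P^{-(d-1)/2}$. Therefore

$$v:=\frac{b(r_0)}{\sqrt d\,P}\ge e^{-4d}P^{-(d+1)/2}\ge\max\Big\{e^{-R/2},\frac{2^{d/2}}m\Big\},\tag{12}$$

where we used $P/2\ge4+\log P$ and $m=e^{5(d+1)}P^{(d+1)/2}$.

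Define $F$ by

$$\hat F(\xi):=\frac12\int_{-1}^1\exp\Big(isR(\|\xi\|^2-r_0^2)-R\|\xi-e_1\|^2\Big)ds.$$

Up to a translation, a modulation and a constant of modulus one, the integrand is $e^{-R(1-is)\|\xi\|^2}$. The inverse Fourier transform of this Gaussian has $L^1$ norm $(1+s^2)^{d/4}$. By (12), it follows that $\|F\|_1^2/m\le v$.

With $\operatorname{sinc}s:=(\sin s)/s$, we have

$$u_F(r)=b(r)\operatorname{sinc}^2\big(R(r^2-r_0^2)\big).$$

Thus $u_F(r_0)=\sqrt d\,Pv$, while $u_F(r)\le e^{-R/2}\le v$ for $r\le1/2$. Using $p_d\le\kappa_d$ for the remaining values of $r$, we obtain

$$V_F\le v+\kappa_d\,b(r_0)\int_{1/4}^\infty\operatorname{sinc}^2\big(R(s-r_0^2)\big)\frac{ds}s\le v+\frac{4\pi\kappa_d\,b(r_0)}R\lesssim v.$$

Since $B(r)$ is real and symmetric, $u_F=u_{\operatorname{Re}F}+u_{\operatorname{Im}F}$. Hence one of the functions $\operatorname{Re}F$, $\operatorname{Im}F$, which we call $f$, satisfies

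$$u_f(r_0)\ge\tfrac12\sqrt d\,Pv,\qquad V_f\lesssim v,\qquad\|f\|_1^2/m\le v.$$

For $P$ larger than an absolute constant, (10) gives $\Lambda\gtrsim\sqrt d\,P$. □

We can now prove the main result of this section.

**Theorem 8** *For all $m\ge1$ and $d\ge1$,*

$$\Lambda(m,d)\asymp\Lambda^*(m,d)\asymp1+\sqrt d\,\big(m^{2/(d+1)}-1\big).$$

PROOF. We begin with the upper bound for $\Lambda^*$. By (5), $\Lambda^*\le m$, so we may assume that $m\ge32$. Let $a$ be given by Lemma 4 for $\alpha=1$ and $\ell=2$. If $L>ad$, then $T\ge e^a$. Hence $T\lesssim T-1$, and Proposition 3 suffices.

If $L\le ad$, choose $t_0$ with $U(t_0)\ge3M/4$. The error in (8) is at most $2M/m\le M/16$. By (9), $|W|\lesssim M$ on the disc $|z|\le1/L$, so $|W'|\lesssim LM$ on the disc of half the radius. It follows that $U\ge M/2$ on an interval of length $\asymp1/L$. Now (7) gives

$$M/V\lesssim1+L/\sqrt d\le1+\sqrt d\,(T-1),$$

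because $T-1\ge\log T\ge L/d$.

For the lower bound, Proposition 7 covers the case $T\ge T_0$. If $T<T_0$, then $\sqrt d\,(T-1)\lesssim L/\sqrt d$. Fix one $q\in\mathcal E_0$ with $q(0)=1$. By (10) and (11), $\Lambda\gtrsim L/\sqrt d$ for all $m$ larger than an absolute constant. Together with $\Lambda\ge1$, this proves the result. □

## 3. High Dimension

In this section we improve Theorem 8 to an asymptotic equality. Unless stated otherwise, limits are taken along a sequence of pairs $(m,d)$ with

$$m\to\infty,\qquad L=o(d).\tag{13}$$

Let $Z$ be a standard normal variable. By (6), the densities of $\sqrt{d/2}\,Y$ converge pointwise to that of $Z$ and have a common exponentially decaying majorant. The laws therefore converge in total variation, and all moments converge. Since also $\mathbb EY=(\Gamma'/\Gamma)(d/2)-\log(d/2)$, we have

$$\mathbb EY=O(1/d),\qquad\mathbb EY^2\sim2/d,\qquad\mathbb E|Y|^3=O(d^{-3/2}).\tag{14}$$

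We first describe the possible shapes of $U$ at the scale $1/L$.

**Lemma 9** *For each pair in the sequence (13), choose at most $m$ inputs, a matrix $A$ and a number $t_0$, in such a way that $M$ stays bounded. Then, along a subsequence, $U(t_0+t/L)\to w(t)$ locally uniformly on $\mathbb R$, where $w$ is entire of exponential type at most $2/\pi$. If in addition $L^2/d\to0$, then along this subsequence*

$$\mathbb E\,U(t_0+Y)=U(t_0)+\big(w''(0)+o(1)\big)\frac{L^2}d.\tag{15}$$

PROOF. Apply Lemma 4 with $\alpha=1$ and $\ell=2$. By (9), the functions $W(z/L)$ are locally uniformly bounded on $\mathbb C$. By Montel's theorem a subsequence converges locally uniformly to an entire function $w$. By (8), this is also the limit of $U(t_0+t/L)$.

For any other choice of $\alpha$ and $\ell$, a further subsequence produces an entire function which agrees with $w$ on $\mathbb R$, and hence everywhere. Thus (9) shows that the type of $w$ is at most the corresponding $\beta$. As $\alpha\to\pi/2$ and $\ell\to\infty$, we have $\beta\to2/\pi$.

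For the second claim, return to the first choice of $W$. We have $W'(0)=O(L)$ and $W''(0)/L^2\to w''(0)$. Moreover, uniformly in $t\in\mathbb R$,

$$U(t_0+t)=U(t_0)+W'(0)t+\tfrac12W''(0)t^2+O\big(L^3|t|^3+e^{-ad}\big).$$

For $|t|\le1/L$ this follows from Taylor's theorem and (8). For $|t|>1/L$ each term is separately $O(L^3|t|^3)$. Substituting $t=Y$ and using (14) gives (15). □

Note that Lemma 6 produces profiles $q^2$ of any type smaller than $2/\pi$, which is exactly the limit imposed by Lemma 9. This agreement is the source of the sharp constants below.

Let $\mathcal E$ be the set of entire functions of exponential type at most $1/\pi$ which are real and bounded on $\mathbb R$. For $\lambda>0$ we define

$$\Psi(\lambda):=\sup_{q\in\mathcal E,\ q\ne0}\ \frac{q(0)^2}{\sup_t\mathbb E\,q(t+\sqrt2\lambda Z)^2}.$$

The choice $q(t)=\cos(t/\pi)$ shows that

$$\Psi(\lambda)\ge1+\tanh(2\lambda^2/\pi^2)>1.\tag{16}$$

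**Theorem 10** *Let $m\to\infty$ and $\log m=o(d)$. The following statements hold for $\Lambda$, and also with $\Lambda^*$ in its place.*

*(a) If $(\log m)/\sqrt d\to0$, then $\displaystyle\Lambda(m,d)-1\sim\frac2{\pi^2}\,\frac{\log^2m}d$.*

*(b) If $(\log m)/\sqrt d\to\lambda\in(0,\infty)$, then $\Lambda(m,d)\to\Psi(\lambda)$.*

*(c) If $(\log m)/\sqrt d\to\infty$, then $\displaystyle\Lambda(m,d)\sim\frac2{\pi^{3/2}}\,\frac{\log m}{\sqrt d}$.*

PROOF. We bound $\Lambda^*$ from above and $\Lambda$ from below. It suffices to obtain each bound along a subsequence of any given subsequence.

*Upper bounds.* By Lemma 1 we can choose inputs, $A$ and $t_0$ such that

$$M=1,\qquad1/V\ge\Lambda^*-d^{-2},\qquad U(t_0)\ge1-d^{-2}.$$

The limit $w$ in Lemma 9 satisfies $0\le w\le1$ on $\mathbb R$ and $w(0)=1$.

In case (a), two applications of Bernstein's inequality, Theorem 13(i), to $w-\frac12$ give $|w''(0)|\le2/\pi^2$. By (15), $V\ge1-(2/\pi^2+o(1))L^2/d$, as required.

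For the other cases, we use Theorem 13(ii) to write $w=|h|^2$ on $\mathbb R$, where $h$ has type at most $1/\pi$ and $h(0)=1$. The function $q(z):=\frac12\big(h(z)+\overline{h(\bar z)}\big)$ belongs to $\mathcal E$, and it satisfies $q(0)=1$ and $q^2\le w$ on $\mathbb R$.

In case (b), for each fixed $t$,

$$V\ge\mathbb E\,U(t_0+t/L+Y)\to\mathbb E\,w(t+\sqrt2\lambda Z)\ge\mathbb E\,q(t+\sqrt2\lambda Z)^2.$$

Hence $\liminf V\ge1/\Psi(\lambda)$.

In case (c), $p_d(t/L)/\kappa_d\to1$ for each $t$. Fatou's lemma and Theorem 13(iii) give

$$\liminf\frac{LV}{\kappa_d}\ge\liminf\int U(t_0+t/L)\,\frac{p_d(t/L)}{\kappa_d}\,dt\ge\int q^2\ge\pi^2.$$

It remains to note that $L/(\pi^2\kappa_d)\sim2\pi^{-3/2}L/\sqrt d$.

*Lower bounds.* In case (c), let $q\in\mathcal E_0$ with $q(0)\ne0$. Since $m^{-a_q}=o(\sqrt{\kappa_d/L})$, equations (10) and (11) give

$$\Lambda\ge(1+o(1))\,\frac L{\kappa_d}\cdot\frac{q(0)^2}{\|q\|_2^2}.$$

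Let the function $g$ which defines $q$ be real and even, and let it tend in $L^2$ to the indicator of $(-1/\pi,1/\pi)$. The last quotient then tends to $\pi^{-2}$.

For the remaining cases, fix an even smooth probability density with compact support in $(-1/\pi,1/\pi)$, and let $\psi$ be its characteristic function. For $q\in\mathcal E$ and $0<\epsilon<1$ put

$$q_\epsilon(t):=q((1-\epsilon)t)\,\psi(\epsilon t).$$

By Theorem 13(iii), $q_\epsilon\in\mathcal E_0$. Also, $q_\epsilon(0)=q(0)$.

In case (b), $LY\to\sqrt2\lambda Z$ in total variation. We apply (10) and (11) to $q_\epsilon$ and use $|\psi|\le1$ to obtain

$$\liminf\Lambda\ge\frac{q(0)^2}{\sup_t\mathbb E\,q(t+(1-\epsilon)\sqrt2\lambda Z)^2}.$$

Letting $\epsilon\to0$ and taking the supremum over $q$ gives $\liminf\Lambda\ge\Psi(\lambda)$.

In case (a) the sampling error in (10) may exceed $L^2/d$, so we argue differently. Take $q(t)=\cos(t/\pi)$. The function $q_\epsilon^2$ vanishes at infinity, attains its maximum value one only at zero, and satisfies

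$$(q_\epsilon^2)''(0)\le-2(1-\epsilon)^2/\pi^2.$$

Apply Lemmas 6 and 5 to $q_\epsilon$. Since $LY\to0$ in probability, we obtain inputs and matrices $A$ of rank one for which

$$\mathbb E\,U(t/L+Y)\to q_\epsilon(t)^2\quad\text{uniformly in }t\in\mathbb R.\tag{17}$$

Hence $V\to1$, and $M$ is bounded by Lemma 1 and Theorem 8. Choose $t_0$ with $\mathbb E\,U(t_0+Y)\ge V-d^{-2}$. By (17), $Lt_0\to0$. The limit in Lemma 9 is therefore

$$w(t)=\lim\mathbb E\,U(t_0+t/L+Y)=q_\epsilon(t)^2.$$

Now (15) gives

$$M\ge U(t_0)\ge V+\Big(\frac{2(1-\epsilon)^2}{\pi^2}+o(1)\Big)\frac{L^2}d.$$

Since $\Lambda\ge M/V$ and $\epsilon$ is arbitrary, the proof is complete. □

**Corollary 11** *Let $d\to\infty$ and let $m$ depend on $d$ in any way. Then $\Lambda(m,d)\to1$ if and only if $\log^2m=o(d)$.*

PROOF. We use monotonicity in $m$. If $\log^2m=o(d)$, we increase $m$ to $\max\{m,d\}$ and apply Theorem 10(a). Otherwise, $\log m\ge\lambda\sqrt d$ along a subsequence, for some $\lambda>0$. We then decrease $m$ to $\lceil e^{\lambda\sqrt d}\rceil$ and apply Theorem 10(b) and (16). □

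## 4. Discussion

We now relate these results to earlier ones and extend them to other criteria.

### 4.1 Related Works

The closest earlier comparison of $\mathcal R_d$ with $\mathcal G$ that we know of is by Diaconis and Freedman (1987). They show that $k\le d/2$ coordinates of a rotation invariant random vector in $\mathbb R^d$ are within $O(k/d)$, in total variation, of a scale mixture of normal vectors. For $k=1$ this implies that each $K\in\mathcal R_d$ is uniformly within $O(1/d)$ of some $G\in\mathcal G$. Absorbing the error in a multiple of $\Delta$ gives $\Lambda^*\le1+O(m/d)$. In the range of Theorem 10(a), our result replaces $m$ by $\log^2m$ and identifies the optimal constant.

Ying and Zhou (2007) and Ying and Campbell (2010) bound the statistical cost of searching over Gaussians of all widths and over their mixtures. Their results control the sample error within $\mathcal G$, while ours measure the effect of excluding the other radial kernels.

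For fixed $d$, the exponent $2/(d+1)$ equals $1-2/p$, where $p=2(d+1)/(d-1)$ is the Stein–Tomas exponent. Propositions 3 and 7 adapt the classical arguments for that exponent. The dependence of $L^p$ restriction constants on the dimension has been studied by Oliveira e Silva and Wróbel (2024). Our inequality concerns measures with $m$ atoms and has a supremum of Gaussian averages in place of an $L^p$ norm. The threshold $d\asymp\log^2m$ and the constants in Theorem 10 come from the separate argument of Lemmas 4 and 6.

### 4.2 Extensions

Since the upper bounds are matrix inequalities, they do not depend on the loss.

**Corollary 12** *For every $Q\ge0$, $\mu>0$ and set of $m$ distinct inputs in $\mathbb R^d$,*

$$Q_\mu(\mathcal R_d)\le Q_\mu(\mathcal G)\le Q_{\Lambda^*\mu}(\mathcal R_d)\le\Lambda^*Q_\mu(\mathcal R_d).$$

*For the square loss $Q(v)=\|y-v\|^2$, the supremum of $Q_\mu(\mathcal G)/Q_\mu(\mathcal R_d)$ over the data in (3) lies between $\Lambda/(1+\mu)$ and $\Lambda^*$.*

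PROOF. If $K_{\mathbf x}\preceq\Lambda^*G_{\mathbf x}$, then by (4) each $f\in\mathcal H_K$ agrees on $\mathbf x$ with some $g\in\mathcal H_G$ such that $\|g\|_G^2\le\Lambda^*\|f\|_K^2$. This proves the middle inequality, and the other two are immediate.

For the square loss, $Q_\mu(K)=\mu\rho(K+\mu\Delta)$ by Lemma 14 of Micchelli and Pontil (2005). Hence $Q_\mu(\mathcal R_d)\le\mu\rho(\mathcal R_d)$. Since $(G+\mu\Delta)/(1+\mu)\in\mathcal G$ for $G\in\mathcal G$, we also have $Q_\mu(\mathcal G)\ge\mu\rho(\mathcal G)/(1+\mu)$. □

The dominating mixture $G$ does not depend on $y$. Therefore the factor $\Lambda^*$ also applies to the criteria in Section 4.3 of Micchelli and Pontil (2005), in which (1) is averaged or maximized over the outputs.

## 5. Conclusion

We have determined, up to absolute constants and for every sample size and dimension, the worst-case cost of learning a radial kernel from Gaussians alone. In fixed dimension this cost grows like $m^{2/(d+1)}$. In high dimension it is negligible exactly when $d$ is much larger than $\log^2m$, and we have found its asymptotic value whenever $1\ll\log m\ll d$. We have not found a closed form for $\Psi$, nor the leading constant when $\log m$ is at least of order $d$. Our results compare the values of the learning criterion in the worst case. The effect on prediction error under a given data distribution remains to be studied.

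## Appendix A

We first record the classical facts about entire functions used in Section 3. They are Bernstein's inequality, the Fejér–Riesz–Akhiezer factorization and the Paley–Wiener–Schwartz theorem (see Boas, 1954, Chs. 6, 7 and 11; Hörmander, 1983, Section 7.3).

**Theorem 13** *Let $w$ be entire, of exponential type at most $a$, and bounded on $\mathbb R$.*

*(i) We have $\sup_{\mathbb R}|w'|\le a\sup_{\mathbb R}|w|$.*

*(ii) If $w\ge0$ on $\mathbb R$, then $w=|h|^2$ on $\mathbb R$ for an entire function $h$ of exponential type at most $a/2$.*

*(iii) The distributional Fourier transform of $w$ is supported in $[-a,a]$. Consequently, by the Cauchy–Schwarz inequality, $|w(0)|^2\le(a/\pi)\int_{\mathbb R}|w|^2$.*

We now prove Lemma 2, using standard facts about Bessel functions (Watson, 1944, Section 13.74 and Ch. XV).

PROOF. With $\nu:=d/2-1$ we have $\Omega_d(s)=2^\nu\Gamma(d/2)s^{-\nu}J_\nu(s)$.

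Part (a) is trivial for $d=1$. For $d\ge2$ we use the inequality

$$J_\nu(s)^2\le\frac2{\pi\sqrt{s^2-\nu^2}},\qquad s>\nu\ge0,$$

which gives $|J_\nu(s)|\le s^{-1/2}$ for $s\ge d$. It remains to note that $2^\nu\Gamma(d/2)\le d^{(d-1)/2}$. This holds for $d=2,3$ and follows in general by induction from $d$ to $d+2$.

For the other parts, let $j_1<j_2<\cdots$ be the positive zeros of $J_\nu$. Then

$$\Omega_d(z)=\prod_k\Big(1-\frac{z^2}{j_k^2}\Big),\qquad\sum_k\frac1{j_k^2}=\frac1{2d}.$$

We have $j_1\ge d/4$. For $d\ge4$ this follows from $j_1>\nu$, and for $d\le3$ from $j_1^2\ge2d$. Since $|1-re^{i\alpha}|\le1$ for $0\le r\le2\cos\alpha$, every factor of the product has modulus at most one under the hypothesis of (c). This proves (c).

The product also gives $0\le\Omega_d(s)\le e^{-s^2/(2d)}$ for $0\le s\le d/4$. The equation $\Omega_d''+\frac{d-1}s\Omega_d'+\Omega_d=0$ shows that $\Omega_d^2+(\Omega_d')^2$ is non-increasing on $(0,\infty)$. Moreover, $\Omega_d'(s)=-(s/d)\Omega_{d+2}(s)$. Hence, for $s\ge bd$,

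$$\Omega_d(s)^2\le\Omega_d(bd)^2+\Omega_{d+2}(bd)^2\le2e^{-b^2d^2/(d+2)}\le2e^{-b^2d/3},$$

which proves (b). □
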